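\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CW}{C_{\mathsf{Wyner}}}
\newcommand{\UB}{\Gamma^{\mathrm{UB}}}
\newcommand{\LB}{\Gamma^{\mathrm{LB}}}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the Yu--Tan Bounds on the R\'enyi Common Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the corrected theorem of Yu
and Tan on the R\'enyi common information of a finite-alphabet source. All
parts of the theorem are covered, including the orders below $1$, the order
$\infty$, and the exponential decay of the divergence. Achievability for every
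positive order comes from one moment inequality. The converse for orders below
$1$ is a change of measure. The converse for orders above $1$ uses the
opposite-order coupling that Yu recently introduced for the exact common
information. The argument also proves more than the original statement: for
finite alphabets and every order $1+s\in(1,\infty]$, the normalized and
unnormalized R\'enyi common informations both equal the Yu--Tan upper bound.
\end{abstract}

\section{Introduction}

In \cite{yu2018wyner}, Yu and Tan asked how much common randomness two
terminals need to simulate a source $\pi=\pi_{XY}$ when the error is measured
by a R\'enyi divergence. Throughout this note, all alphabets are finite and
logarithms are natural. An $(n,R)$-code, $R\ge0$, is a distribution
$P_MP_{X^n|M}P_{Y^n|M}$ with $M$ uniform on a set of size
$\lfloor e^{nR}\rfloor$. Its error of order $1+s$ is
$D_{1+s}(P_{X^nY^n}\|\pi^n)$, where
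\[
D_{1+s}(P\|Q):=\frac1s\log\sum_{z\in\supp(P)}P(z)^{1+s}Q(z)^{-s},
\]
with the usual limits $D_0(P\|Q)=-\log Q(\supp(P))$, $D_1=D$, and
$D_\infty(P\|Q)=\log\max_{\supp(P)}P/Q$. The R\'enyi common information
$T_{1+s}(\pi)$ is the infimum of the rates $R$ at which some sequence of
$(n,R)$-codes has error $o(1)$. The normalized version
$\widetilde T_{1+s}(\pi)$ asks only for error $o(n)$, so
$\widetilde T_{1+s}(\pi)\le T_{1+s}(\pi)$. Wyner's common information
\cite{Wyner} is $\CW(\pi):=\min I(XY;W)$, the minimum being over
$P_WP_{X|W}P_{Y|W}$ with $P_{XY}=\pi$.

Let $C(P_X,P_Y)$ be the set of couplings of $P_X$ and $P_Y$. For
$s\in(0,\infty]$, with $1/\infty:=0$, put
\begin{equation}\label{eq:G}
G_s(P_X,P_Y):=\max_{Q\in C(P_X,P_Y)}
\Bigl\{\E_Q\log\frac{P_X(X)P_Y(Y)}{\pi(X,Y)}-\frac1sD(Q\|P_XP_Y)\Bigr\}.
\end{equation}
If $P_XP_Y\not\ll\pi$, the value is $+\infty$ and is attained by the product
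coupling. Since $D(Q\|P_XP_Y)=H(P_X)+H(P_Y)-H(Q)$, we have
$G_s=\mathcal H_s-(1+\frac1s)(H(P_X)+H(P_Y))$, where
$\mathcal H_s=\max_Q\{\E_Q\log\frac1\pi+\frac1sH(Q)\}$ is the maximal
$s$-mixed Shannon-cross entropy of \cite{corr}.

For a chain $P=P_WP_{X|W}P_{Y|W}$ with $P_{XY}\ll\pi$, define
$\imath(w,x,y):=\log\frac{P(x|w)P(y|w)}{\pi(x,y)}$ on $\supp(P)$, and
\begin{equation}\label{eq:Phi}
\Phi_s(P):=\sum_wP(w)\,G_s(P_{X|W=w},P_{Y|W=w})
=\max_{Q:\,Q_{WX}=P_{WX},\;Q_{WY}=P_{WY}}
\Bigl\{\E_Q[\imath]-\frac1sD(Q\|P)\Bigr\}.
\end{equation}
For a distribution $\mu\ll\pi$, let $F_s(\mu)$ be the infimum of $\Phi_s(P)$
over such chains with $P_{XY}=\mu$. The two single-letter quantities of
\cite{corr} are then
\begin{align}
\UB_{1+s}(\pi)&=F_s(\pi),\\
\LB_{1+s}(\pi)&=\inf_{P_WP_{X|W}P_{Y|W}:\,P_{XY}=\pi}\;
\inf_{Q\in C(P_W,P_W)}\sum_{w,w'}Q(w,w')\,G_s(P_{X|W=w},P_{Y|W=w'}).
\label{eq:LB}
\end{align}
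We need the following properties, which are verified in
Appendix~\ref{app:prop}.

\begin{lem}\label{lem:prop}
1) For $s\in(0,\infty]$, we have
$\max\{\LB_{1+s}(\pi),\CW(\pi)\}\le\UB_{1+s}(\pi)$.\\
2) As $s\downarrow0$, $\UB_{1+s}(\pi)\to\CW(\pi)$. As $s\to\infty$,
$\UB_{1+s}(\pi)\to\UB_\infty(\pi)$ and $\LB_{1+s}(\pi)\to\LB_\infty(\pi)$, so
our definitions at $s=\infty$ agree with those of \cite{corr}.\\
3) For $s\in(0,\infty]$, the function $F_s$ on $\{\mu:\mu\ll\pi\}$ is
continuous at $\pi$.
\end{lem}

The main result is the following.

\begin{thm}[R\'enyi Common Informations]\label{thm:main}
For every distribution $\pi$ on a finite alphabet
$\mathcal X\times\mathcal Y$,
\begin{equation}\label{eq:main}
\widetilde T_{1+s}(\pi)=T_{1+s}(\pi)=
\begin{cases}
0,& s=-1,\\
\CW(\pi),& s\in(-1,0],\\
\UB_{1+s}(\pi),& s\in(0,\infty].
\end{cases}
\end{equation}
If $s\in(-1,\infty]$ and $R$ exceeds this value, then there are $\kappa>0$ and
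$(n,R)$-codes with $D_{1+s}(P_{X^nY^n}\|\pi^n)\le e^{-n\kappa}$ for all large
$n$.
\end{thm}

\begin{rem}
Theorem 1 of \cite{corr} consists of the first two cases of \eqref{eq:main},
the bounds
\begin{align*}
T_{1+s}(\pi)\ge\widetilde T_{1+s}(\pi)&\ge\max\{\LB_{1+s}(\pi),\CW(\pi)\},
&& s\in(0,\infty],\\
\widetilde T_{1+s}(\pi)\le T_{1+s}(\pi)&\le\UB_{1+s}(\pi),
&& s\in(0,1]\cup\{\infty\},
\end{align*}
and exponential decay for $s\in(-1,1]\cup\{\infty\}$ at rates above
$\CW(\pi)$ (if $s\le0$) or $\UB_{1+s}(\pi)$ (if $s>0$). All of this follows
from Theorem~\ref{thm:main} and Statement 1) of Lemma~\ref{lem:prop}. The
equality $T_\infty(\pi)=\UB_\infty(\pi)$ is due to Yu \cite{yu2026}. We know of
no earlier proof of the third case of \eqref{eq:main} for general $\pi$ and
finite $s$. We do not evaluate $\UB_{1+s}$ for particular sources, so we make
no claim about the closed form conjectured in \cite{corr} for doubly symmetric
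binary sources.
\end{rem}

The existing proof is spread over \cite{yu2018wyner,corr,yu2018on}. Ours
differs from it in three places.

\emph{Achievability.} Earlier, the range $s\in(0,1]$
\cite{yu2018wyner,corr} and the case $s=\infty$ \cite{yu2018on} required
separate covering lemmas and separate analyses. We keep Yu and Tan's idea of
truncating an i.i.d.\ code, but use one covering lemma
(Lemma~\ref{lem:cover}), in which order $\infty$ follows from a large finite
order. For $s\le1$ the lemma is essentially the bound of Hayashi
\cite{hayashi} and of Yu and Tan \cite{yu2019renyi}. For $s>1$ it is a
Rosenthal-type inequality, obtained by the classical device of leaving one
summand out. Soft covering at such orders has been studied through
packing-covering lemmas \cite{yu2024} and through Rosenthal's inequality
\cite{lqz}.

\emph{Converse above order $1$.} In \cite{corr}, the sequences $X^n$ and $Y^n$
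are coupled in the same time order. This changes the law of the auxiliary
variable, and so leads to a minimax exchange, to duplicated auxiliary
variables, and to the inner infimum in \eqref{eq:LB}. These steps disappear
under the opposite-order coupling of Yu \cite[Lemma 1 and Remark 2]{yu2026}.
(A time-reversed coupling appears earlier, for Gaussian transport
inequalities, in \cite{cfm}.) Yu uses his coupling to prove that $\UB_\infty$
is additive, and then invokes the multi-letter characterization in
\cite{yu2018on}. We observe that the relative entropy term in \eqref{eq:G}
also splits exactly under this coupling, and we apply the coupling directly to
the code. The remaining passage to the limit follows from convexity, in the
spirit of Witsenhausen \cite{wits}.

\emph{Converse below order $1$.} In \cite{yu2018wyner}, this is deduced from an
exponential strong converse for total variation, proved by Oohama's
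information-spectrum method. We instead tilt the code and apply the chain rule
twice. This is an instance of the change-of-measure method of Gu and Effros
\cite{gu} and of Tyagi and Watanabe \cite{tw}.

No result of these papers is assumed. Besides textbook inequalities, we use the
following standard facts.
\begin{itemize}
\item[(F1)] $D_{1+s}(P\|Q)$ is non-decreasing in $s$ \cite{veh}.
\item[(F2)] If $Q\ll P$ and $s\in(0,\infty]$, then
$\E_Q[f]-\frac1sD(Q\|P)\le\frac1s\log\E_P[e^{sf}]$, by Jensen's inequality.
For $s=\infty$ the right side means $\max_{\supp(P)}f$.
\item[(F3)] If $\overline Q$ is the average of the $n$ one-letter marginals of
a distribution $Q$ on $(\mathcal X\times\mathcal Y)^n$, then
$nD(\overline Q\|\pi)\le D(Q\|\pi^n)$, by subadditivity and concavity of
entropy. Hence $D(Q\|\pi^n)=o(n)$ forces $\overline Q\to\pi$.
\item[(F4)] Sequences in $\mathcal S^n$ have at most $(n+1)^{|\mathcal S|}$
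types, and the class of type $Q$ has $P^n$-probability at most
$e^{-nD(Q\|P)}$ \cite[Ch.~2]{ck}.
\end{itemize}
Sections \ref{sec:ub} and \ref{sec:lb} prove Theorem~\ref{thm:main} for $s>0$,
and Section~\ref{sec:neg} proves it for $s\le0$.

\section{Upper Bound for Case $s\in(0,\infty]$}\label{sec:ub}

\subsection{One-Shot Bound}

\begin{lem}[Covering at All Orders Above One]\label{lem:cover}
Let $s\in(0,\infty]$, and let $P_{VZ}$ and $\mu_Z$ be distributions with
$P_Z\le c\,\mu_Z$ pointwise. Let $N$ be a positive integer such that
\[
\eta:=\frac1N\exp D_{1+s}(P_{VZ}\|P_V\mu_Z)\le1 .
\]
Then there are $v_1,\dots,v_N\in\supp(P_V)$ for which
$\widehat P:=\frac1N\sum_mP_{Z|V=v_m}$ satisfies
\begin{equation}\label{eq:cover}
D_{1+s}(\widehat P\|\mu_Z)\le
\begin{cases}
(c-1+\eta^s)/s,& 0<s\le1,\\
c-1+s\eta,& 1\le s<\infty,\\
c-1+(1+L)\sqrt\eta,& s=\infty,
\end{cases}
\end{equation}
where $L:=\max_{z\in\supp(\mu_Z)}\log\frac1{\mu_Z(z)}$.
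\end{lem}

\begin{IEEEproof}
Write $\mu=\mu_Z$ and restrict $z$ to $\supp(\mu)$. First let $s<\infty$. Draw
$V_1,\dots,V_N$ i.i.d.\ from $P_V$, and then draw $Z$ from $P_{Z|V=V_1}$. Put
\[
S(z):=\frac1N\sum_{m=1}^N\frac{P(z|V_m)}{\mu(z)}=A(z)+B(z),
\]
where $A$ is the term $m=1$ and $B$ is the sum of the others. By symmetry in
$m$,
\begin{equation}\label{eq:bias}
\E\sum_z\mu(z)S(z)^{1+u}=\E[S(Z)^u],\qquad u\ge0 .
\end{equation}
Define $t>0$ by $t^s=\E[S(Z)^s]$. By \eqref{eq:bias}, $t^s$ is the mean of
$\exp(sD_{1+s}(\widehat P\|\mu))$, so some realization has
$D_{1+s}(\widehat P\|\mu)\le\log t$. We have
\[
\E[A(Z)^s]=\eta^s,\qquad
\E[B(Z)^s]\le c\,\E\sum_z\mu(z)S(z)^s .
\]
The equality is the definition of $\eta$. The inequality holds because $Z$ is
independent of $B(\cdot)$, $P_Z\le c\mu$, and $B\le S$.

If $s\le1$, then $\sum_z\mu(z)S(z)^s\le1$ by Jensen's inequality, and
$(A+B)^s\le A^s+B^s$ gives $t^s\le\eta^s+c$.

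If $s\ge1$, then \eqref{eq:bias} and Jensen's inequality give
$\E\sum_z\mu(z)S(z)^s=\E[S(Z)^{s-1}]\le t^{s-1}$. By Minkowski's inequality
and the weighted AM--GM inequality,
\[
t\le\eta+c^{1/s}t^{1-1/s}\le\eta+\frac cs+\Bigl(1-\frac1s\Bigr)t ,
\]
so $t\le c+s\eta$. The first two cases of \eqref{eq:cover} now follow from
$\log a\le a-1$.

Finally let $s=\infty$. Keeping only the term with the largest ratio
$\widehat P/\mu$ in $\sum_z\mu(\widehat P/\mu)^{1+u}$ shows that
$D_\infty(\widehat P\|\mu)\le D_{1+u}(\widehat P\|\mu)+L/u$ for all $u>0$.
Apply the second case at order $1+u$ with $u=\eta^{-1/2}\ge1$. By (F1),
lowering the order does not increase $\eta$. This gives the bound
$c-1+u\eta+L/u$, which is the third case.
\end{IEEEproof}

\subsection{Truncation}

Let $R>\UB_{1+s}(\pi)$, and fix a chain $P=P_WP_{X|W}P_{Y|W}$ with
$P_{XY}=\pi$ and $\Phi_s(P)<R$. Let $\mathcal S:=\supp(P)$. For
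$\epsilon\ge0$, let $\mathcal K_\epsilon$ be the set of distributions $Q$ on
$\mathcal S$ such that, entrywise,
\begin{equation}\label{eq:K}
|Q_W-P_W|\le\epsilon,\qquad
|Q_{WX}-Q_WP_{X|W}|\le\epsilon,\qquad
|Q_{WY}-Q_WP_{Y|W}|\le\epsilon .
\end{equation}
As $\epsilon\downarrow0$, these compact sets decrease to $\mathcal K_0$, which
is the feasible set in \eqref{eq:Phi}. The objective in \eqref{eq:Phi} is
continuous on the distributions on $\mathcal S$. We can therefore fix
$\epsilon>0$ with
\[
\gamma:=\max_{Q\in\mathcal K_\epsilon}
\Bigl\{\E_Q[\imath]-\frac1sD(Q\|P)\Bigr\}<R .
\]

Let $\mathcal A\subseteq\mathcal S^n$ be the set of triples $(w^n,x^n,y^n)$
whose joint type lies in $\mathcal K_\epsilon$, and put
$\widetilde P:=P^n(\cdot\,|\mathcal A)$. For fixed $w^n$, the set $\mathcal A$
constrains $x^n$ and $y^n$ separately. Hence
$\widetilde P_{X^nY^n|W^n=w^n}$ is a product of a distribution on
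$\mathcal X^n$ and a distribution on $\mathcal Y^n$.

Apply Hoeffding's inequality to each entry in \eqref{eq:K}, conditionally on
$w^n$ for the last two constraints. With
$\delta_n:=2|\mathcal W|(1+|\mathcal X|+|\mathcal Y|)e^{-2n\epsilon^2}$, we get
$P^n(\mathcal A)\ge1-\delta_n$, and $P^n(\mathcal A|w^n)\ge1-\delta_n$ for
every $w^n\in\supp(\widetilde P_{W^n})$. For large $n$, put
$c_n:=(1-\delta_n)^{-1}$. Then
\[
\widetilde P\le c_nP^n1_{\mathcal A},\qquad
\widetilde P_{X^nY^n}\le c_n\pi^n,\qquad
\widetilde P_{X^nY^n|W^n}\le c_nP^n_{XY|W}.
\]
For $s<\infty$, these bounds and (F4) give
\[
\exp\bigl(sD_{1+s}(\widetilde P\|\widetilde P_{W^n}\pi^n)\bigr)
\le c_n^{1+s}\sum_{\mathcal A}P^n(w^n,x^n,y^n)\,
e^{s\sum_i\imath(w_i,x_i,y_i)}
\le c_n^{1+s}(n+1)^{|\mathcal S|}e^{ns\gamma}.
\]
For $s=\infty$, we have directly
$D_\infty(\widetilde P\|\widetilde P_{W^n}\pi^n)\le\log c_n+n\gamma$.

Now apply Lemma~\ref{lem:cover} to $\widetilde P$, with $V=W^n$,
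$Z=(X^n,Y^n)$, $\mu_Z=\pi^n$, $c=c_n$, and $N=\lfloor e^{nR}\rfloor$. The
resulting $\widehat P$ is a uniform mixture of $N$ product distributions, so it
is the output of an $(n,R)$-code. Both $c_n-1$ and
$\eta\le e^{-n(R-\gamma)+O(\log n)}$ are exponentially small, and $L=O(n)$. By
\eqref{eq:cover}, the error decays exponentially. In particular,
$T_{1+s}(\pi)\le\UB_{1+s}(\pi)$.

\section{Lower Bound for Case $s\in(0,\infty]$}\label{sec:lb}

We show that $\widetilde T_{1+s}(\pi)\ge\UB_{1+s}(\pi)$. Take a sequence of
$(n,R)$-codes $P=P_{MX^nY^n}$ with error $o(n)$. For large $n$ the error is
finite, so $P_{X^nY^n}\ll\pi^n$.

\subsection{Multi-letter Bound}

Since $M$ is uniform, $P(x^n,y^n)\ge e^{-nR}P(x^n,y^n|m)$. Apply (F2) with
$f=\log(P_{X^nY^n}/\pi^n)$. For every distribution $Q\ll P$ of $(M,X^n,Y^n)$,
we obtain
\begin{equation}\label{eq:multi}
nR+D_{1+s}(P_{X^nY^n}\|\pi^n)\ge
\E_Q\log\frac{P(X^n,Y^n|M)}{\pi^n(X^n,Y^n)}-\frac1sD(Q\|P).
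\end{equation}

\subsection{Single-letterization}

Let $W_i:=(M,X^{i-1},Y_{i+1}^n)$. Under $P$, the sequences $X^n$ and $Y^n$ are
independent given $M$. Hence $X_i$ and $Y_i$ are independent given $W_i$, with
conditional laws
\[
P(x_i|w_i)=P(x_i|m,x^{i-1}),\qquad P(y_i|w_i)=P(y_i|m,y_{i+1}^n).
\]
We fix arbitrary versions of the right sides on null histories, and use these
formulas for all $w_i$. The chain rule, forward for $X^n$ and backward for
$Y^n$, reads
\begin{equation}\label{eq:factor}
P(x^n,y^n|m)=\prod_{i=1}^nP(x_i|w_i)P(y_i|w_i).
\end{equation}
Let $Q_i(\cdot,\cdot|w_i)$ be a coupling that attains
$G_s(P_{X_i|W_i=w_i},P_{Y_i|W_i=w_i})$. Following \cite{yu2026}, set
\begin{equation}\label{eq:Q}
Q(m,x^n,y^n):=P(m)\prod_{i=1}^nQ_i(x_i,y_i|w_i).
\end{equation}

\begin{lem}[Opposite-Order Coupling, after \cite{yu2026}]\label{lem:opp}
The function $Q$ is a distribution, $Q\ll P$, and
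$Q_{W_iX_iY_i}=P_{W_i}Q_i$ for every $i$.
\end{lem}

\begin{IEEEproof}
Fix $i$, and sum \eqref{eq:Q} over $y_1,\dots,y_{i-1}$ in this order. When
$y_j$ is summed, it occurs only in the $j$th factor, which becomes
$P(x_j|m,x^{j-1})$ and no longer involves $y^n$. Next sum over
$x_n,\dots,x_{i+1}$ in this order. In the same way, the $j$th factor becomes
$P(y_j|m,y_{j+1}^n)$. What remains is
\[
P(m)\,P(x^{i-1}|m)\,P(y_{i+1}^n|m)\,Q_i(x_i,y_i|w_i)
=P(w_i)\,Q_i(x_i,y_i|w_i),
\]
which has total mass one. Finally, a coupling vanishes wherever the product of
its marginals does, so $Q\ll P$ by \eqref{eq:factor}.
\end{IEEEproof}

By \eqref{eq:factor} and \eqref{eq:Q}, the right side of \eqref{eq:multi} is
\[
\sum_{i=1}^n\E_Q\Bigl[\log\frac{P(X_i|W_i)P(Y_i|W_i)}{\pi(X_i,Y_i)}
-\frac1s\log\frac{Q_i(X_i,Y_i|W_i)}{P(X_i|W_i)P(Y_i|W_i)}\Bigr].
\]
By Lemma~\ref{lem:opp} and the choice of $Q_i$, the $i$th term equals
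$\Phi_s(P_{W_iX_iY_i})$. Let $J$ be uniform on $\{1,\dots,n\}$ and independent
of the code variables. The average of the $n$ terms is the value of $\Phi_s$ at
the chain $X_J-(J,W_J)-Y_J$ under $P$. Therefore
\begin{equation}\label{eq:single}
R+\frac1nD_{1+s}(P_{X^nY^n}\|\pi^n)\ge F_s(P_{X_JY_J}).
\end{equation}

\subsection{Passing to the Limit}

By (F1) and (F3), $P_{X_JY_J}\to\pi$, and $P_{X_JY_J}\ll\pi$. Statement 3) of
Lemma~\ref{lem:prop} now turns \eqref{eq:single} into
$R\ge F_s(\pi)=\UB_{1+s}(\pi)$.

\section{Upper and Lower Bounds for Case $s\in[-1,0]$}\label{sec:neg}

For $s=-1$, let the terminals ignore $M$ and output uniform sequences. The
output has full support, so the error is zero at rate $0$. From now on,
$s\in(-1,0]$.

\subsection{Upper Bound}

Let $R>\CW(\pi)$. By Statement 2) of Lemma~\ref{lem:prop}, $R>\UB_{1+u}(\pi)$
for some $u>0$. Section~\ref{sec:ub} gives $(n,R)$-codes whose error of order
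$1+u$ decays exponentially. By (F1), so does their error of order $1+s$.

\subsection{Lower Bound}

Take $(n,R)$-codes $P$ with error $o(n)$. By (F1), we may assume $s<0$. For
large $n$ the error is finite, so we can define the tilted distribution
\[
Q_{X^nY^n}\propto P_{X^nY^n}^{\,1+s}(\pi^n)^{-s},\qquad
Q:=Q_{X^nY^n}P_{M|X^nY^n}.
\]
Substitution shows that
\[
(1+s)D(Q\|P)+|s|\,D(Q_{X^nY^n}\|\pi^n)=|s|\,D_{1+s}(P_{X^nY^n}\|\pi^n).
\]
Hence both divergences on the left are $o(n)$.

This time let $U_i:=(M,X^{i-1},Y^{i-1})$. Under $Q$, with $J$ an independent
uniform index, put $(W,X,Y):=((J,U_J),X_J,Y_J)$. By (F3), $Q_{XY}\to\pi$. Each
$P_{X_iY_i|U_i=u}$ is a product distribution, and a mutual information is at
most the divergence from any product distribution. The chain rule therefore
gives
\begin{align*}
nI_Q(X;Y|W)&\le\sum_iD(Q_{X_iY_i|U_i}\|P_{X_iY_i|U_i}|Q_{U_i})
\le D(Q\|P)=o(n),\\
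nI_Q(XY;W)&\le\sum_iD(Q_{X_iY_i|U_i}\|\pi|Q_{U_i})
=I_Q(M;X^nY^n)+D(Q_{X^nY^n}\|\pi^n)\le nR+o(n).
\end{align*}

The vector $(Q_{XY},H_Q(XY|W),I_Q(X;Y|W))$ is an average over $w$ of points in
an affine space of dimension $|\mathcal X||\mathcal Y|+1$. By Carath\'eodory's
theorem, we can change $Q_W$ so that it has at most
$|\mathcal X||\mathcal Y|+2$ atoms while this vector stays the same. The
distributions $Q_{WXY}$ then live on one fixed finite alphabet, so a
subsequence converges. Its limit has $XY$-marginal $\pi$, $I(X;Y|W)=0$, and
$I(XY;W)\le R$. Thus $R\ge\CW(\pi)$, and Theorem~\ref{thm:main} is proved.

\appendices

\section{Proof of Lemma \ref{lem:prop}}\label{app:prop}

1) The coupling $W'=W$ in \eqref{eq:LB} gives
$\LB_{1+s}(\pi)\le\UB_{1+s}(\pi)$. The choice $Q=P$ in \eqref{eq:Phi} gives
\begin{equation}\label{eq:low}
\Phi_s(P)\ge\E_P[\imath]=I(XY;W)+D(P_{XY}\|\pi),
\end{equation}
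and hence $\UB_{1+s}(\pi)\ge\CW(\pi)$.

2) Let $P$ attain $\CW(\pi)$. By \eqref{eq:Phi} and (F2),
$\UB_{1+s}(\pi)\le\frac1s\log\E_P[e^{s\imath}]$. As $s\downarrow0$, the right
side tends to $\E_P[\imath]=\CW(\pi)$. With 1), this proves the first limit.
Every coupling $Q$ in \eqref{eq:G} has
$0\le D(Q\|P_XP_Y)\le\log|\mathcal X|$. So
$G_\infty-\frac1s\log|\mathcal X|\le G_s\le G_\infty$, which proves the other
two limits.

3) By \eqref{eq:low}, $F_s\ge0$. The choice $W=(X,Y)$ gives
$F_s(\mu)\le\E_\mu\log\frac1\pi<\infty$. Mixing two chains with disjoint
alphabets for $W$ mixes both $P_{XY}$ and $\Phi_s(P)$ linearly, so $F_s$ is
convex. A finite convex function on a simplex is continuous at each point of
the relative interior \cite[Theorem 10.1]{rock}, and $\pi$ lies in the relative
interior of $\{\mu:\mu\ll\pi\}$.

\end{document}
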